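\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{\bf Failure and Repair of the Second-Moment Principle for the Functional Sieve Bootstrap, with an Application to Change-Point Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract} In finite dimension, the autoregressive sieve bootstrap is valid for broad classes of statistics if the limit law depends only on second moments, or if the process is an autoregression with i.i.d.\ innovations. We show that neither rule holds for the functional sieve bootstrap (FSB). We construct a bounded FAR(1) process satisfying the assumptions under which the FSB is known to be valid for partial sums. For every tuning allowed by those assumptions, the bootstrap law of its normalized sample covariance operator escapes to infinity. For suitable processes of the same type and suitable tuning, the FSB also fails for long-run variance estimators with any given bandwidth $o(n)$, and for weighted CUSUM statistics with any exponent in $(0,1/2)$. For bounded data we find the threshold for these two failures up to a factor $n^{\epsilon}$. We then replace the largest residuals by Gaussian noise of the same covariance. Under moment, dependence and tuning conditions, this trimmed FSB obeys both rules for all statistics with a continuity property, which we verify for partial sums, weighted CUSUM statistics, quadratic forms and generalized means.

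\section{Introduction}

Let $X_1,\dots,X_n$ be observations from a centered stationary process $X$ with values in a separable Hilbert space $\HH$. Put $S_k=X_1+\dots+X_k$ and $Z_n(t)=n^{-1/2}S_{\lfloor nt\rfloor}$. Under weak dependence $Z_n\Rightarrow W$, where $W$ is a Brownian motion determined by the autocovariance operators of $X$. Other statistics share the property that only second moments enter their limit. One is the weighted CUSUM statistic
\begin{equation}\label{eq.T}
T_{n,\gamma}=\max_{0\le k<l\le n}\frac{\|S_l-S_k-\frac{l-k}{n}S_n\|}{\sqrt n\,((l-k)/n)^{\gamma}},\qquad 0<\gamma<1/2,
\end{equation}
of the kind used by Ra\v ckauskas and Suquet \cite{RS} to detect short epidemic changes. Another is the lag-window estimator of the long-run variance in a fixed direction $v\in\HH$,
\begin{equation}\label{eq.L}
\hat\sigma^2_{n,b}=\frac1n\sum_{s,t=1}^nK\Big(\frac{s-t}{b}\Big)\langle X_s,v\rangle\langle X_t,v\rangle,\qquad
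L_{n,b}=\sqrt{\frac nb}\,\big(\hat\sigma^2_{n,b}-\E\hat\sigma^2_{n,b}\big),
\end{equation}
when $b\to\infty$ and $b=o(n)$. Throughout, $b\ge1$, and $K$ is even, Lipschitz and zero outside $(-1,1)$, with $|K|\le K(0)=1$. For $b=1$, (\ref{eq.L}) is an entry of the sample covariance operator.

In finite dimension, two rules describe when the autoregressive sieve bootstrap works for sufficiently smooth statistics. It works if
\begin{enumerate}
\item[(I)] the process is an autoregression with i.i.d.\ innovations, or
\item[(II)] the limit law depends only on first and second moments.
\end{enumerate}
Rule (I) goes back to Kreiss \cite{Kr} and B\"uhlmann \cite{Bu}. Rule (II), which we call the second-moment principle, is due to Kreiss, Paparoditis and Politis \cite{KPP}; see Meyer and Kreiss \cite{MK} for vector processes. Its main examples are the mean and spectral density estimators. The reason for it is that the bootstrap imitates a linear \emph{companion process} with the same autocovariances as the data.

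The functional sieve bootstrap (FSB) of Paparoditis \cite{Pap} fits a vector autoregression of order $p$ to the first $m$ principal component scores. It has been justified for means and Fourier transforms \cite{Pap}, and a version of it for prediction bands \cite{PS}. Paparoditis, Wegner and Wendler \cite{PWW} justified it for $Z_n$ and the unweighted CUSUM test. They present their theorem as an instance of (II) and leave the general functional statement open. Other bootstrap methods are known to work for quadratic statistics. Franke and Nyarige \cite{FN} treat covariance operators in a fitted FAR(1) model. Pilavakis, Paparoditis and Sapatinas \cite{PPS} use moving blocks, and Rademacher, Kreiss and Paparoditis \cite{RKP} work in the frequency domain.

Our first aim is to show that both rules are false for the FSB, even under all the assumptions of \cite{PWW} (Theorem \ref{th.fail}). The counterexamples are bounded, one-dependent FAR(1) processes with i.i.d.\ innovations, and the FSB estimates all their autocovariances consistently.

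The cause is specific to infinite dimension. In fixed dimension, the linear prediction error is a summable filter of the data and has as many moments as the data. As $m\to\infty$, only its second moment stays under control. Suppose that the first score depends on the past of a bounded variable $u$ which the first $m$ scores do not reveal. Suppose that they do reveal $(u+\zeta)/M$, where $\zeta$ is a rare spike of height $M$, and $u$ and $\zeta$ have unit variance. Linear prediction ignores the factor $1/M$. It splits $u$ into the predictor $(u+\zeta)/2$ and the error $(u-\zeta)/2$. In the data the two spikes cancel. Resampling separates them, so the bootstrap series has huge outliers although the data are bounded.

Our second aim is to restore both rules. We discard residuals until their effect on the bootstrap series is compatible with an $r$th sample moment of the data, and we supply the lost covariance by Gaussian noise. Under Assumptions \ref{ass1} and \ref{ass2} and a moment condition, this procedure satisfies (I) and (II) for every statistic that is continuous in a Mallows-type metric (Theorem \ref{th.trim}). Coupling in such metrics goes back to Bickel and Freedman \cite{BF}, and continuity conditions of this type to Beran \cite{Be}. Singh \cite{Si} proposed winsorizing before resampling, for the different purpose of robustness.

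Section 2 describes the procedures and states the main results. Section 3 applies them to (\ref{eq.T}) and (\ref{eq.L}) and determines, for bounded data, when trimming can be omitted. Proofs are in the supplementary material. All results are asymptotic and concern nonrandom $m$ and $p$; no simulations are reported.

\section{Notation and Main Results}

Let $\HH$ be real and infinite dimensional. We write $\|Y\|_q=(\E\|Y\|^q)^{1/q}$. For matrices and operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_N$ are the operator, Frobenius and nuclear norms. A star marks quantities computed conditionally on the data, and $C$ is a generic constant.

Suppose that $X_t=f(\varepsilon_t,\varepsilon_{t-1},\dots)$ with i.i.d.\ $\varepsilon_t$. Let $X_t'$ arise from $X_t$ when $\varepsilon_0$ is replaced by an independent copy. Following Wu \cite{Wu}, put
\[
\Theta_q(X)=\sum_{j\ge0}\|X_j-X_j'\|_q,\qquad \rho_j=\|\E(X_j\mid\varepsilon_0,\varepsilon_{-1},\dots)\|_2 .
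\]
Let $\mathcal C_h=\E X_0\otimes X_h$ and $\mathcal F_\omega=\sum_h\mathcal C_he^{-ih\omega}$. The eigenvalues and eigenfunctions of $\mathcal C_0$ are $\lambda_j$ and $v_j$. Fix $\alpha\ge0$.

\begin{assumption}\label{ass1}
$\Theta_4(X)<\infty$ and $\sum_j(1+j)^\alpha\rho_j<\infty$. The operator $\mathcal F_\omega$ is injective for every $\omega$, and $\lambda_1>\lambda_2>\cdots$.
\end{assumption}

For $\alpha=0$ the first two conditions follow from $L^4$-$M$ approximability. The score vector $\xi_t=(\langle X_t,v_j\rangle)_{j\le m}$ has the representation
\begin{equation}\label{eq.VAR}
\xi_t=\sum_{j\ge1}A_j(m)\xi_{t-j}+e_t(m),
\end{equation}
where the coefficients are summable and $e_t(m)$ is the linear prediction error \cite{CP,Pap}. Let $\delta_m>0$ be the minimum over $\omega$ of the smallest eigenvalue of $(\langle\mathcal F_\omega v_i,v_j\rangle)_{i,j\le m}$. With $\lambda_0=\infty$, put
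\[
\Lambda_m^2=\sum_{j\le m}\min(\lambda_{j-1}-\lambda_j,\lambda_j-\lambda_{j+1})^{-2}.
\]

\subsection{The FSB and its trimmed version}

The FSB of \cite{Pap,PWW} consists of three steps.
\begin{enumerate}
\item[]{\bf Step 1:} Compute the first $m$ eigenfunctions $\hat v_j$ of the sample covariance operator. Let $\hat Vx=\sum_{j\le m}x_j\hat v_j$ for $x\in\mathbb R^m$. Put $\hat\xi_t=\hat V^\top(X_t-\bar X_n)$ and $\hat U_t=X_t-\bar X_n-\hat V\hat\xi_t$.
\item[]{\bf Step 2:} Fit a VAR($p$) model to the $\hat\xi_t$, with Yule--Walker estimators $\hat A_1,\dots,\hat A_p$. Let $\tilde e_{p+1},\dots,\tilde e_n$ be the centered residuals, and write $(\Id-\sum_j\hat A_jz^j)^{-1}=\sum_{j\ge0}\hat\Psi_jz^j$.
\item[]{\bf Step 3:} Let $I$ be uniform on $\{p+1,\dots,n\}$. Draw i.i.d.\ copies $e_t^*$ of $\tilde e_I$. Independently, draw $U_t^*$ with replacement from $\hat U_1,\dots,\hat U_n$. Set $X_t^*=\hat V\sum_{j\ge0}\hat\Psi_je^*_{t-j}+U_t^*$.
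\end{enumerate}
The \emph{trimmed FSB} with exponent $r>2$ changes only the innovations.
\begin{enumerate}
\item[]{\bf Step 3$'$:} Put $\iota_s=\max_{j\ge0}\|\hat\Psi_j\tilde e_s\|$. Let $\hat\tau$ be the largest $\tau\in\{0,\iota_{p+1},\dots,\iota_n\}$ with
\begin{equation}\label{eq.guard}
\frac1{n-p}\sum_{s=p+1}^n\iota_s^r\,1\{\iota_s\le\tau\}\le\frac{3^r}{n}\sum_{t=1}^n\|X_t-\bar X_n\|^r .
\end{equation}
Put $\chi=1\{\iota_I\le\hat\tau\}$. Generate $X_t^\dagger$ as in Step 3, with $\tilde e_I$ replaced by
\[
\chi\tilde e_I-\E^*(\chi\tilde e_I)+G,\qquad G\sim N\big(0,\Cov^*(\tilde e_I)-\Cov^*(\chi\tilde e_I)\big),
\]
where $G$ is independent of $I$.
\end{enumerate}
The covariance of $G$ equals $\E^*[(1-\chi)\tilde e_I\tilde e_I^\top]+\E^*(\chi\tilde e_I)\E^*(\chi\tilde e_I)^\top$, so it is nonnegative definite. The processes $X^\dagger$ and $X^*$ have exactly the same autocovariances.

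To state the condition on $m$ and $p$, let $\kappa_n$ be the supremum of $\Theta_4(y)/\|y_0\|_2$ over all nonzero real processes $y_t=\sum_{i=0}^pc_i^\top\xi_{t-i}$. Then $1\le\kappa_n^2\le Cp/\delta_m$. Define
\begin{align*}
\epsilon_n&=\frac{mp\kappa_n^2+p\Lambda_m\delta_m^{-1/2}}{\sqrt n}+\delta_m^{-1/2}\sum_{j>p}\|A_j(m)\|,\\
\Delta_n(\alpha)&=p^{\alpha+1}\epsilon_n+p\,\delta_m^{-1/2}\sum_{j>p}j^\alpha\rho_j .
\end{align*}

\begin{assumption}\label{ass2}
$m\to\infty$, $p\ge1$ and $\Delta_n(\alpha)\to0$.
\end{assumption}

We call such a tuning \emph{$\alpha$-admissible}. One exists whenever $\sum_jj^{\alpha+1}\rho_j<\infty$. Indeed, the standardized Wold coefficients of $\xi_t$ are bounded by $\rho_j$, so the weighted Wiener lemma gives $\sum_jj^{\alpha+1}\|A_j(m)\|<\infty$ for each $m$. A diagonal argument then applies.

\subsection{Bootstrap failure}

We recall the assumptions of \cite{PWW}, which differ from ours.
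\begin{enumerate}
\item[(P1)] $X$ is purely nondeterministic and $L^4$-$M$ approximable. The series $\sum_h(1+|h|)\|\mathcal C_h\|_N$ and the series of nuclear norms of the fourth order cumulant operators converge. Each $\mathcal F_\omega$ is injective. The distribution function of any fixed number of leading components of $e_t(m)$ has a continuous limit as $m\to\infty$.
\item[(P2)] $m,p\to\infty$ and
\begin{itemize}
\item[(i)] $m^3=O(p)$,
\item[(ii)] $p^7\Lambda_m\lambda_m^{-2}=o(\sqrt n)$,
\item[(iii)] $\delta_m^{-1}\sum_{j>p}j\|A_j(m)\|_F\to0$,
\item[(iv)] $m^4p^2\|\tilde A_{p,m}-A_{p,m}\|_F=O_P(1)$.
\end{itemize}
Here $A_{p,m}$ collects the coefficients of the best linear predictor of order $p$, and $\tilde A_{p,m}$ is its Yule--Walker estimator from the true scores.
\end{enumerate}

Let $\mathcal P$ be the class of processes $X_t=\mathcal AX_{t-1}+\varepsilon_t$ with bounded, centered i.i.d.\ innovations which satisfy (P1) and
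\[
\mathcal A^2=0,\qquad\|\mathcal A\|_N\le\tfrac12,\qquad\lambda_j=j^{-2},\qquad|\langle X_t,v_j\rangle|\le C\sqrt{\lambda_j}\ \text{ for all }j.
\]
These processes are one-dependent and satisfy Assumption \ref{ass1} for every $\alpha$. We say that the FSB \emph{breaks down} for a real statistic $R_n$ if $P^*(|R_n^*|\le x)\to0$ in probability for every $x$. Here $R_n^*$ is computed from $X^*$, with $\E^*$ in place of $\E$. In the next theorem, $v=v_1$ in (\ref{eq.L}).

\begin{thm}\label{th.fail}
\begin{enumerate}
\item[(a)] There is an $X\in\mathcal P$ for which the FSB breaks down for $L_{n,1}$ under every tuning satisfying (P2). Such tunings exist, and all of them are $0$-admissible.
\item[(b)] There is an $X\in\mathcal P$ with the following property. For all $\beta\in(0,1)$ and $\gamma\in(0,1/2)$ there are $m,p\to\infty$, $\alpha$-admissible for every $\alpha$, such that the FSB breaks down for $T_{n,\gamma}$ and for $L_{n,b}$ with any $1\le b\le n^\beta$. If $\beta<1/2$ and $\gamma>1/4$, the tuning can be chosen to satisfy (P2) as well.
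\item[(c)] For every bandwidth $b=o(n)$ there are an $X\in\mathcal P$ and $0$-admissible $m,p\to\infty$ such that the FSB breaks down for $L_{n,b}$ along a subsequence.
\end{enumerate}
\end{thm}

Part (a) refutes rule (I). If $b\to\infty$ and $b=o(n)$, every process with $\Theta_4<\infty$ satisfies
\begin{equation}\label{eq.LW}
L_{n,b}\Rightarrow N\Big(0,\;2\langle\mathcal F_0v,v\rangle^2\int K^2\Big);
\end{equation}
see Liu and Wu \cite[Theorem 2]{LW}. Hence part (b) refutes rule (II) under (P1) and (P2), for instance with the usual bandwidths $n^{1/5}$ and $n^{1/3}$.

\begin{rem}
The proof shows that no other centering of $L^*_{n,b}$ helps. There is no conflict with \cite{FN}, where the fitted order is one, because our construction needs the second lag of the sieve. Remark \ref{rem.comp} shows that moments can be lost even without truncation to $m$ components.
\end{rem}

\subsection{Bootstrap validity}

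An \emph{impulse} is a random sequence $D=(D_j)_{j\ge0}$ of centered elements of $\HH$. Put $\|D\|_{[q]}=\sum_j\|D_j\|_q$. If $\|D\|_{[2]}<\infty$, then i.i.d.\ copies $D^{(s)}$ generate the \emph{linear process}
\[
Y_t=\sum_{j\ge0}D_j^{(t-j)},\qquad\text{with }\ \Theta_q(Y)\le2\|D\|_{[q]} .
\]
Let $d_q(D,D')$ be the infimum of $\|D-D'\|_{[q]}$ over all couplings. Given the data, $X^*$ and $X^\dagger$ are linear processes. We denote their impulses by $D^*$ and $D^\dagger$.

Let $\Pi_t$ be the orthogonal projection of $L^2(P)$ onto the closed span of $\{\langle X_s,x\rangle:s\le t,\ x\in\HH\}$. It acts on elements of $\HH$ coordinatewise. Put
\[
\tilde D_j(s)=(\Pi_s-\Pi_{s-1})X_{s+j},\qquad\tilde D=\tilde D(0).
\]
Since $\|\Pi_0X_j\|_2\le\rho_j\to0$, we have the Wold decomposition $X_t=\sum_j\tilde D_j(t-j)$. The \emph{companion process} $\tilde X$ is the linear process generated by $\tilde D$. It has the autocovariances of $X$. If the prediction errors $X_t-\Pi_{t-1}X_t$ are independent, then so are the $\tilde D(s)$, and $\tilde X$ has the law of $X$.

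A \emph{root} $R_n(Y)$ is a function of $Y_1,\dots,Y_n$ and of the law of $Y$, with values in a separable metric space. We call it \emph{$q$-regular} if the following holds. Whenever $\|D\|_{[q]}<\infty$ and $d_q(D^n,D)\to0$, the bounded Lipschitz distance between the laws of $R_n(Y^n)$ and $R_n(Y)$ tends to zero. Here $Y^n$ and $Y$ are generated by $D^n$ and $D$. A $q$-regular root is $q'$-regular for all $q'>q$.

\begin{prop}\label{pr.reg}
\begin{enumerate}
\item[(a)] $Z_n$ is $2$-regular.
\item[(b)] $T_{n,\gamma}$ is $q$-regular if $\gamma<1/2-1/q$.
\item[(c)] If $\sup_n\sum_{s,t}c_n(s,t)^2<\infty$, the quadratic form
\[
Q_n=\sum_{s,t=1}^nc_n(s,t)(Y_s\otimes Y_t-\E Y_s\otimes Y_t)
\]
is $4$-regular in the Hilbert--Schmidt norm. In particular, $L_{n,b}$ is $4$-regular.
\item[(d)] Let $g$ map $\HH^{h+1}$ into a separable Hilbert space, with $\|g(x)-g(y)\|\le C(1+\|x\|+\|y\|)^{d-1}\|x-y\|$ for some $d\ge1$. Then the centered version of $n^{-1/2}\sum_{t\le n-h}g(Y_t,\dots,Y_{t+h})$ is $2d$-regular.
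\end{enumerate}
\end{prop}

Suppose that $R_n(X)\Rightarrow R$. A bootstrap is \emph{valid} if the conditional law of its root converges weakly, in probability, to the law of $R$. The hypotheses of the two rules now read as follows.
\begin{enumerate}
\item[(I)] The prediction errors $X_t-\Pi_{t-1}X_t$ are independent.
\item[(II$_q$)] $R_n(Y)\Rightarrow R$ for every linear process $Y$ with $\|D\|_{[q]}<\infty$ that has the autocovariances of $X$.
\end{enumerate}
For the FSB, both rules survive at $q=2$.

\begin{thm}\label{th.two}
Let Assumptions \ref{ass1} and \ref{ass2} hold with $\alpha=0$. Then $d_2(D^*,\tilde D)\to0$ and $\sum_h\|\mathcal C_h^*-\mathcal C_h\|_N\to0$ in probability. The FSB is valid for every $2$-regular root with $R_n(X)\Rightarrow R$ for which (I) or (II$_2$) holds.
\end{thm}

The number $2$ cannot be replaced by any $q>2$. To see this, apply Theorem \ref{th.fail}(b) with $\gamma<1/2-1/q$. The root $T_{n,\gamma}$ is then $q$-regular, and both (I) and (II$_q$) hold; see (\ref{eq.Tlim}) below. Trimming removes this restriction.

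\begin{thm}\label{th.trim}
Let Assumptions \ref{ass1} and \ref{ass2} hold for some $\alpha>0$. Let $r>2$, $\E\|X_0\|^r<\infty$ and
\begin{equation}\label{eq.q}
2\le q<\frac{2r(1+\alpha)}{r+2\alpha}.
\end{equation}
Then the trimmed FSB with exponent $r$ is valid for every $q$-regular root with $R_n(X)\Rightarrow R$ for which (I) or (II$_q$) holds.
\end{thm}

The bound in (\ref{eq.q}) tends to $r$ as $\alpha\to\infty$. For quadratic statistics one may take $r=8$ and $\alpha=3$. The user need not know which of (I) and (II$_q$) holds, and no condition is imposed on the moments of the prediction errors.

\section{Change-Point Detection and Long-Run Variances}

\subsection{Behavior of the two procedures}

If $\Theta_q(X)<\infty$ and $\gamma<1/2-1/q$, then
\begin{equation}\label{eq.Tlim}
T_{n,\gamma}\Rightarrow T_\gamma=\sup_{0\le s<t\le1}\frac{\|W(t)-W(s)-(t-s)W(1)\|}{(t-s)^\gamma};
\end{equation}
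see Lemma \ref{le.roots}. The law of $T_\gamma$ is continuous, since $T_\gamma$ is the norm of a nonzero Gaussian element of a separable H\"older space. By (\ref{eq.LW}) and (\ref{eq.Tlim}), condition (II$_q$) holds for both statistics of Section 1. Theorem \ref{th.trim} and Proposition \ref{pr.reg} therefore give the following result, whose first two parts cover nonlinear processes.

\begin{cor}\label{cor.trim}
Under the assumptions of Theorem \ref{th.trim}, the trimmed FSB is valid
\begin{enumerate}
\item[(a)] for $T_{n,\gamma}$, if $\Theta_q(X)<\infty$ and $\gamma<1/2-1/q$, so that the resulting test has the nominal asymptotic level;
\item[(b)] for $L_{n,b}$, if $q\ge4$, $b\to\infty$ and $b=o(n)$;
\item[(c)] for the sample autocovariance operators at fixed lags, if $q\ge4$ and (I) holds.
\end{enumerate}
\end{cor}

For $r$ large enough, this applies to the process and tuning of Theorem \ref{th.fail}(b). In that situation the untrimmed test loses its local power.

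\begin{cor}\label{cor.power}
Take the process and tuning constructed for Theorem \ref{th.fail}(b). Suppose that $X_t+cn^{-1/2}1\{ns_1<t\le ns_2\}v_1$ is observed, where $c\in\mathbb R$ and $0<s_1<s_2\le1$. At any fixed level in $(0,1)$, the test based on $T_{n,\gamma}$ with FSB critical values rejects with probability tending to zero.
\end{cor}

\subsection{When trimming can be omitted}

For bounded data, the size of $\delta_m$ tells when the FSB is safe.

\begin{thm}\label{th.sharp}
Let $\|X_0\|$ be bounded and let Assumptions \ref{ass1} and \ref{ass2} hold with $\alpha=0$.
\begin{enumerate}
\item[(a)] Suppose that $\Theta_q(X)<\infty$ and $\gamma<1/2-1/q$. The FSB is valid for $T_{n,\gamma}$ if $p/\delta_m=O(n^{1-2\gamma-\epsilon})$ for some $\epsilon>0$.
\item[(b)] Suppose that $b\to\infty$ and $b=o(n)$. The FSB is valid for $L_{n,b}$ if $p/\delta_m=o(b)$.
\item[(c)] For every $\epsilon>0$, part (a) becomes false under the condition $p/\delta_m=O(n^{1-2\gamma+\epsilon})$. For $b=n^\beta$ with $0<\beta<1$, part (b) becomes false under the condition $p/\delta_m=O(bn^\epsilon)$.
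\end{enumerate}
\end{thm}

\begin{thebibliography}{99}\small
\bibitem{Be} R.~Beran. Bootstrap methods in statistics. \emph{Jahresber. Deutsch. Math.-Verein.} 86:14--30, 1984.
\bibitem{BF} P.~J. Bickel and D.~A. Freedman. Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9:1196--1217, 1981.
\bibitem{Bi} P.~Billingsley. \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.
\bibitem{Bo} D.~Bosq. \emph{Linear Processes in Function Spaces}. Springer, 2000.
\bibitem{Bu} P.~B\"uhlmann. Sieve bootstrap for time series. \emph{Bernoulli} 3:123--148, 1997.
\bibitem{CP} R.~Cheng and M.~Pourahmadi. Baxter's inequality and convergence of finite predictors of multivariate stochastic processes. \emph{Probab. Theory Related Fields} 95:115--124, 1993.
\bibitem{FN} J.~Franke and E.~G. Nyarige. A residual-based bootstrap for functional autoregressions. arXiv:1905.07635, 2019.
\bibitem{Ji} M.~Jirak. On weak invariance principles for sums of dependent random functionals. \emph{Statist. Probab. Lett.} 83:2291--2296, 2013.
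\bibitem{Kr} J.-P. Kreiss. Bootstrap procedures for AR($\infty$)-processes. In \emph{Bootstrapping and Related Techniques}. Springer, 1992.
\bibitem{KPP} J.-P. Kreiss, E.~Paparoditis and D.~N. Politis. On the range of validity of the autoregressive sieve bootstrap. \emph{Ann. Statist.} 39:2103--2130, 2011.
\bibitem{LW} W.~Liu and W.~B. Wu. Asymptotics of spectral density estimates. \emph{Econometric Theory} 26:1218--1245, 2010.
\bibitem{MK} M.~Meyer and J.-P. Kreiss. On the vector autoregressive sieve bootstrap. \emph{J. Time Series Anal.} 36:377--397, 2015.
\bibitem{Pap} E.~Paparoditis. Sieve bootstrap for functional time series. \emph{Ann. Statist.} 46:3510--3538, 2018.
\bibitem{PS} E.~Paparoditis and H.~L. Shang. Bootstrap prediction bands for functional time series. \emph{J. Amer. Statist. Assoc.} 118:972--986, 2023.
\bibitem{PWW} E.~Paparoditis, L.~Wegner and M.~Wendler. Functional sieve bootstrap for the partial sum process with an application to change-point detection. arXiv:2408.05071, 2024.
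\bibitem{Pe} V.~V. Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.
\bibitem{PPS} D.~Pilavakis, E.~Paparoditis and T.~Sapatinas. Testing equality of autocovariance operators for functional time series. \emph{J. Time Series Anal.} 41:571--589, 2020.
\bibitem{RS} A.~Ra\v ckauskas and C.~Suquet. Testing epidemic changes of infinite dimensional parameters. \emph{Stat. Inference Stoch. Process.} 9:111--134, 2006.
\bibitem{RKP} D.~Rademacher, J.-P. Kreiss and E.~Paparoditis. Frequency domain bootstrap for functional time series. arXiv:2608.25765, 2026.
\bibitem{Si} K.~Singh. Breakdown theory for bootstrap quantiles. \emph{Ann. Statist.} 26:1719--1732, 1998.
\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{Wu} W.~B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102:14150--14154, 2005.
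\end{thebibliography}

\clearpage
\noindent{\Large\bf Supplementary Material}
\appendix

\section{Proofs}

Besides (\ref{eq.LW}), we use the following known facts.
\begin{enumerate}
\item[(F1)] Let $Y$ be a centered Hilbert space valued process of the form $f(\varepsilon_t,\varepsilon_{t-1},\dots)$, and let $q\ge2$. Then $\|Y_0\|_q\le\Theta_q(Y)$ and $\|\sum_{t\le n}Y_t\|_q\le C_q\sqrt n\,\Theta_q(Y)$. This follows from the martingale decomposition in \cite{Wu} and Burkholder's inequality. For two such processes, $\Theta_2(Y\otimes Y')\le2\Theta_4(Y)\Theta_4(Y')$.
\item[(F2)] If $\Theta_2(Y)<\infty$, the partial sum process of $Y$ converges weakly to the Brownian motion whose covariance operator is the sum of the autocovariance operators \cite{Ji}.
\item[(F3)] With suitable signs, $\sum_{j\le m}\|\hat v_j-v_j\|^2\le8\Lambda_m^2\|\hat{\mathcal C}_0-\mathcal C_0\|^2$ \cite[Lemma 4.3]{Bo}. The signs do not affect either bootstrap.
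\item[(F4)] Let $\mathcal Q(Y,\ell)=\sup_xP(x\le Y\le x+\ell)$. For independent real $Y_i$ and $0<\lambda\le\ell$, the Kolmogorov--Rogozin inequality \cite[Chapter 2]{Pe} states that
\[
\mathcal Q\Big(\sum_iY_i,\ell\Big)\le\frac{C\ell}{\lambda}\Big(\sum_i\big(1-\mathcal Q(Y_i,\lambda)\big)\Big)^{-1/2}.
\]
\end{enumerate}

We also need some notation.
\begin{itemize}
\item $Vx=\sum_{j\le m}x_jv_j$, $\Sigma=\Cov(e_t(m))\ge\delta_m\Id$, and $w_t=\Sigma^{-1/2}e_t(m)$.
\item $\xi_t=\sum_{j\ge0}B_jw_{t-j}$ is the Wold representation, and $B(z)=\sum_jB_jz^j$.
\item $D_j^m(s)=VB_jw_s=(\Pi_s^m-\Pi_{s-1}^m)VV^\top X_{s+j}$, where $\Pi^m_s$ is defined like $\Pi_s$ from the first $m$ scores. Thus $\|B_j\|_F=\|D_j^m(0)\|_2\le\rho_j$ for all $m$.
\item $D_j^\circ=\hat V\hat\Psi_j\tilde e_I$, so that $D_j^*=D_j^\circ+1\{j=0\}U^*$.
\end{itemize}

\subsection{Proofs of Theorems \ref{th.two} and \ref{th.trim}}

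Both theorems rest on two lemmas, in which Assumptions \ref{ass1} and \ref{ass2} are in force.

\begin{lem}\label{le.fit}
We have $\|U^*\|_2^*=o_P(1)$ and
\[
\sum_{j\ge0}(1+j)^\alpha\|D_j^\circ-D_j^m(I)\|_2^*=O_P(\Delta_n(\alpha)).
\]
If $\|X_0\|$ is bounded, then also $\|D^*\|^*_{[\infty]}=O_P(\sqrt{p/\delta_m})$.
\end{lem}

\begin{lem}\label{le.comp}
Every subsequence has a further subsequence along which the following holds for almost every sample. We have $\|U^*\|^*_2\to0$ and $D^\circ\Rightarrow\tilde D$ in $\HH^{\mathbb N_0}$. In any representation in which the latter convergence is almost sure,
\begin{equation}\label{eq.comp}
\sum_{j\ge0}(1+j)^\alpha\|D_j^\circ-\tilde D_j\|_2\to0 .
\end{equation}
\end{lem}

\noindent{\bf Proof of Lemma \ref{le.fit}:} Note that $\epsilon_n\to0$, and hence $mp=o(\sqrt n)$.

\emph{Sample autocovariances.} Let $\bx_t=(\xi_t^\top,\dots,\xi_{t-p}^\top)^\top$ and $\Gamma=\Cov(\bx_t)\ge\delta_m\Id$. Define $\hat\bx_t$ in the same way from the $\hat\xi_t$, with $\hat\xi_t=0$ for $t\notin\{1,\dots,n\}$. Then $\hat\Gamma=n^{-1}\sum_{t=1}^{n+p}\hat\bx_t\hat\bx_t^\top$ is the block Toeplitz matrix of sample autocovariances.

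By (F1) and (F3), $\|\hat V-V\|=O_P(\Lambda_m/\sqrt n)$ and $\|\bar X_n\|=O_P(n^{-1/2})$. Hence $\sum_{t=1}^n\|\hat\xi_t-\xi_t\|^2=O_P(\Lambda_m^2)$. The $2p$ padded values add $O_P(p)$, and each score occurs in at most $p+1$ stacked vectors. Therefore
\begin{equation}\label{eq.x}
\frac1n\sum_{t=1}^{n+p}\|\Gamma^{-1/2}(\hat\bx_t-\bx_t)\|^2=O_P\Big(\frac{p^2\Lambda_m^2}{n\delta_m}\Big)=O_P(\epsilon_n^2).
\end{equation}
Let $\mathbf G$ and $\hat{\mathbf G}$ have the columns $n^{-1/2}\Gamma^{-1/2}\bx_t$ and $n^{-1/2}\Gamma^{-1/2}\hat\bx_t$, $1\le t\le n+p$. The matrix $\mathbf G\mathbf G^\top$ has mean $(1+p/n)\Id$. By (F1), each of its $m^2(p+1)^2$ entries has standard deviation at most $C\kappa_n^2/\sqrt n$. Thus $\|\mathbf G\mathbf G^\top-\Id\|_F=O_P(\epsilon_n)$. Moreover,
\[
\|\hat{\mathbf G}\hat{\mathbf G}^\top-\mathbf G\mathbf G^\top\|_F\le2\|\mathbf G\|\,\|\hat{\mathbf G}-\mathbf G\|_F+\|\hat{\mathbf G}-\mathbf G\|_F^2 .
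\]
Together with (\ref{eq.x}) this gives
\begin{equation}\label{eq.Gam}
\|\Gamma^{-1/2}(\hat\Gamma-\Gamma)\Gamma^{-1/2}\|_F=O_P(\epsilon_n).
\end{equation}
We work from now on the event $\Gamma/2\le\hat\Gamma\le2\Gamma$, whose probability tends to one.

\emph{Coefficients.} Put $\hat\Phi=\Sigma^{-1/2}(\Id,-\hat A_1,\dots,-\hat A_p)$, and define $\Phi$ in the same way from the best linear predictor of order $p$. By (\ref{eq.VAR}), $\Phi\bx_t-w_t$ is the residual of $\Sigma^{-1/2}\sum_{j>p}A_j(m)\xi_{t-j}$ after projection on $\xi_{t-1},\dots,\xi_{t-p}$. Hence
\begin{equation}\label{eq.bias}
\|\Phi\bx_t-w_t\|_2\le C\epsilon_n,\qquad\|\Phi\Gamma^{1/2}\|\le1+C\epsilon_n .
\end{equation}
The first block of $N=\hat\Phi-\Phi$ is zero. The normal equations therefore give $\hat\Phi\hat\Gamma N^\top=0=\Phi\Gamma N^\top$, so that $N\hat\Gamma N^\top=-\Phi(\hat\Gamma-\Gamma)N^\top$. Taking traces, we get
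\[
\tfrac12\|N\Gamma^{1/2}\|_F^2\le\|\Phi\Gamma^{1/2}\|\,\|\Gamma^{-1/2}(\hat\Gamma-\Gamma)\Gamma^{-1/2}\|_F\,\|N\Gamma^{1/2}\|_F .
\]
By (\ref{eq.Gam}) and (\ref{eq.bias}),
\begin{equation}\label{eq.N}
\|N\Gamma^{1/2}\|_F=O_P(\epsilon_n),\qquad\|\hat\Phi\Gamma^{1/2}\|=O_P(1),\qquad\|\hat\Phi\|=O_P(\delta_m^{-1/2}).
\end{equation}

\emph{Residuals.} Write $\hat\Phi\hat\bx_I-w_I=N\hat\bx_I+\Phi(\hat\bx_I-\bx_I)+(\Phi\bx_I-w_I)$. By (\ref{eq.x}), (\ref{eq.bias}) and (\ref{eq.N}), each term is $O_P(\epsilon_n)$ in $\|\cdot\|_2^*$. Since $w$ is white noise, $\|\E^*w_I\|=O_P(\sqrt{m/n})$. Thus $\hat w_I=\Sigma^{-1/2}\tilde e_I=\hat\Phi\hat\bx_I-\E^*\hat\Phi\hat\bx_I$ satisfies
\begin{equation}\label{eq.w}
\|\hat w_I-w_I\|_2^*=O_P(\epsilon_n),\qquad\|\E^*\hat w_I\hat w_I^\top\|\le\frac n{n-p}\|\hat\Phi\hat\Gamma\hat\Phi^\top\|=O_P(1).
\end{equation}

\emph{Inversion.} Let $\hat\Phi(z)=\sum_{i=0}^p\hat\Phi_iz^i$ have the blocks of $\hat\Phi$ as coefficients, and put $\Omega(z)=\hat\Phi(z)B(z)-\Id$. For nonrandom $\phi$, the process $\phi\bx_t-w_t$ arises by applying the filter $\phi(z)B(z)-\Id$ to the standard white noise $w$. Hence
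\[
\Big(\sum_j\|\Omega_j\|_F^2\Big)^{1/2}\le\|N\Gamma^{1/2}\|_F+\|\Phi\bx_0-w_0\|_2=O_P(\epsilon_n).
\]
Consider the submultiplicative norm $\|\Omega\|_{(\alpha)}=\sum_j(1+j)^\alpha\|\Omega_j\|_F$. By the Cauchy--Schwarz inequality, the terms with $j\le2p$ contribute $O_P(p^{\alpha+1/2}\epsilon_n)$. For $j>2p$ we have $\Omega_j=\sum_{i=0}^p\hat\Phi_iB_{j-i}$, so these terms contribute at most $2^\alpha(p+1)\|\hat\Phi\|\sum_{j>p}j^\alpha\rho_j$. Thus $\|\Omega\|_{(\alpha)}=O_P(\Delta_n(\alpha))$.

Now $\hat B(z):=\hat\Phi(z)^{-1}=B(z)(\Id+\Omega(z))^{-1}$, and $\|B\|_{(\alpha)}$ is bounded uniformly in $m$. The Neumann series gives $\|\hat B-B\|_{(\alpha)}=O_P(\Delta_n(\alpha))$. Since $D_j^\circ=\hat V\hat B_j\hat w_I$, we have
\[
D_j^\circ-D_j^m(I)=(\hat V\hat B_j-VB_j)\hat w_I+VB_j(\hat w_I-w_I).
\]
Here $\|\hat V\hat B_j-VB_j\|_F\le\|\hat B_j-B_j\|_F+\|\hat V-V\|\rho_j$. The main bound now follows from (\ref{eq.w}).

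By the optimality of sample principal components, $\E^*\|U^*\|^2\le n^{-1}\sum_t\|X_t-VV^\top X_t\|^2$. The right side has mean $\sum_{j>m}\lambda_j\to0$. Finally, for bounded data $U^*$ is bounded and $\|\hat w_I\|\le C\sqrt p\,\|\hat\Phi\|$. This gives the last assertion.\hfill$\square$

\medskip
\noindent{\bf Proof of Lemma \ref{le.comp}:} The ranges of the $\Pi_s^m$ increase with $m$, and their union is dense in the range of $\Pi_s$. Hence $\|D_j^m(0)-\tilde D_j\|_2\to0$ for each $j$, and this norm is at most $2\rho_j$. By stationarity and dominated convergence,
\[
\E\sum_j(1+j)^\alpha\|D_j^m(I)-\tilde D_j(I)\|_2^*\le\sum_j(1+j)^\alpha\|D_j^m(0)-\tilde D_j\|_2\to0 .
\]
The sequence $\tilde D(s)$ is stationary and ergodic. So, almost surely, the conditional law of $\tilde D(I)$ converges weakly to the law of $\tilde D$. The $L^1$ ergodic theorem and dominated convergence also give
\[
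\E\sum_j(1+j)^\alpha\big|\|\tilde D_j(I)\|_2^*-\|\tilde D_j\|_2\big|\to0 .
\]
Combine these facts with Lemma \ref{le.fit} and pass to an almost surely convergent subsequence. Along it, $\|U^*\|_2^*\to0$, $D^\circ\Rightarrow\tilde D$, and
\[
\sum_j(1+j)^\alpha\big|\|D_j^\circ\|_2^*-\|\tilde D_j\|_2\big|\to0 .
\]
Almost sure convergence and convergence of the norms imply convergence in $L^2$ for each $j$. The last display makes the tails in (\ref{eq.comp}) uniformly small.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th.two}:} Lemma \ref{le.comp} and Skorohod's representation theorem give $d_2(D^*,\tilde D)\to0$ in probability. A linear process has autocovariances $\sum_j\E D_j\otimes D_{j+h}$, $h\ge0$. Therefore
\[
\sum_h\|\mathcal C_h^*-\mathcal C_h\|_N\le d_2(D^*,\tilde D)\big(\|D^*\|^*_{[2]}+\|\tilde D\|_{[2]}\big).
\]
Under (I) or (II$_2$) we have $R_n(\tilde X)\Rightarrow R$. Validity follows by applying $2$-regularity along almost surely convergent subsequences.\hfill$\square$

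\medskip
\noindent{\bf Proof of Theorem \ref{th.trim}:} Take a subsequence as in Lemma \ref{le.comp}. Fix a sample for which its conclusions hold and $n^{-1}\sum_t\|X_t-\bar X_n\|^r\to\E\|X_0\|^r$. It suffices to show that every further subsequence contains one along which $R_n(X^\dagger)\Rightarrow R$. We drop the stars on norms and expectations. With $G_j=\hat V\hat\Psi_jG$,
\[
D_j^\dagger=\chi D_j^\circ-\E(\chi D_j^\circ)+G_j+1\{j=0\}U^* .
\]

\emph{A limiting impulse.} The laws of $(D^\circ,\chi)$ are tight. After passing to a subsequence and to a Skorohod representation, $(D^\circ,\chi)\to(\tilde D,\tilde\chi)$ almost surely for some $\tilde\chi\in\{0,1\}$. By (\ref{eq.comp}), $\chi D_j^\circ\to\tilde\chi\tilde D_j$ in $L^2$ for each $j$.

The covariance operator of $(G_j)_{j\le J}$ is that of $(D_j^\circ)_{j\le J}$ minus that of $(\chi D_j^\circ)_{j\le J}$. It therefore converges in nuclear norm. Hence $(G_j)$ converges weakly to a centered Gaussian sequence $\tilde G$, and
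\[
D^\dagger\Rightarrow D^\infty:=\tilde\chi\tilde D-\E(\tilde\chi\tilde D)+\tilde G,
\]
with $\tilde G$ independent of $(\tilde D,\tilde\chi)$. The impulse $D^\infty$ has the same covariances as $\tilde D$. So the linear process $Y^\infty$ that it generates has the autocovariances of $X$.

\emph{Convergence in $d_q$.} We have $\sup_{n,j}\|D_j^\dagger\|_r<\infty$. For the retained residuals this is (\ref{eq.guard}). For $G_j$ it follows from $\|G_j\|_r\le C_r\|G_j\|_2\le C_r\|D_j^\circ\|_2$. For $U^*$ it follows from $\|\hat U_t\|\le\|X_t-\bar X_n\|$. Since $q<r$, a Skorohod representation gives $\|D_j^\dagger-D_j^\infty\|_q\to0$ for each $j$.

For the tails, note that $\|D_j^\dagger\|_2=\|D_j^*\|_2$. If $q=2$, (\ref{eq.comp}) suffices. Otherwise define $\vartheta\in(0,1)$ by $1/q=\vartheta/2+(1-\vartheta)/r$. Condition (\ref{eq.q}) says that $\alpha\vartheta/(1-\vartheta)>1$. Two applications of H\"older's inequality give
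\begin{align*}
\sum_{j>J}\|D_j^\dagger\|_q&\le C\sum_{j>J}\|D_j^*\|_2^\vartheta\\
&\le C\Big(\sum_j(1+j)^\alpha\|D_j^*\|_2\Big)^{\vartheta}\Big(\sum_{j>J}(1+j)^{-\alpha\vartheta/(1-\vartheta)}\Big)^{1-\vartheta}.
\end{align*}
This tends to zero as $J\to\infty$, uniformly in $n$. Thus $\|D^\infty\|_{[q]}<\infty$ and $d_q(D^\dagger,D^\infty)\to0$. By regularity it remains to show that $R_n(Y^\infty)\Rightarrow R$. Under (II$_q$) this holds by hypothesis.

\emph{The case (I).} Now $X_0=\sum_j\tilde D_j(-j)$ is a sum of independent centered terms. Let $\sigma_j$ be independent random signs. Jensen's inequality and symmetrization give, for every $J$,
\begin{align*}
\sum_{j\le J}\E\|\tilde D_j\|^r&\le\E\Big(\sum_{j\le J}\|\tilde D_j(-j)\|^2\Big)^{r/2}\\
&\le\E\Big\|\sum_{j\le J}\sigma_j\tilde D_j(-j)\Big\|^r\le2^r\E\|X_0\|^r .
\end{align*}
So $\tilde\iota=\sup_j\|\tilde D_j\|$ satisfies $\E\tilde\iota^{\,r}\le2^r\E\|X_0\|^r$. By (\ref{eq.comp}), $\iota_I=\sup_j\|D_j^\circ\|\to\tilde\iota$ in $L^2$. For fixed $\tau$ it follows that
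\[
\E\min(\iota_I,\tau)^r\to\E\min(\tilde\iota,\tau)^r<3^r\E\|X_0\|^r .
\]
By (\ref{eq.guard}), all residuals with $\iota_s\le\tau$ are eventually retained. Hence $\limsup P(\chi=0)\le C/\tau^2$ for every $\tau$, and $\tilde\chi=1$ almost surely. Then $D^\infty=\tilde D$, so $Y^\infty$ has the law of $X$.\hfill$\square$

\subsection{Proofs of Proposition \ref{pr.reg} and Theorem \ref{th.sharp}(a), (b)}

For a stationary process with partial sums $S_k$, and $0<x\le1$, put
\[
\Xi_{n,x}=n^{\gamma-1/2}\max_{0\le k<l\le n,\ l-k\le xn}\frac{\|S_l-S_k\|}{(l-k)^\gamma}.
\]
Extend $c_n$ by zero to $\mathbb Z^2$, and let $\|c_n\|^2=\sum_{s,t}c_n(s,t)^2$. For i.i.d.\ copies of a coupled pair of impulses $(D,D')$, define
\begin{align*}
Q^{\rm off}_n(D,D')&=\sum_{j,j'\ge0}\ \sum_{i\ne i'}c_n(i+j,i'+j')\,D_j^{(i)}\otimes D_{j'}'^{(i')},\\
Q^{\rm diag}_n(D,D')&=\sum_{j,j'\ge0}\ \sum_ic_n(i+j,i+j')\big(D_j^{(i)}\otimes D_{j'}'^{(i)}-\E D_j\otimes D'_{j'}\big).
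\end{align*}
Both forms are bilinear, and $Q_n(Y)=Q_n^{\rm off}(D,D)+Q_n^{\rm diag}(D,D)$. The root $L_{n,b}$ equals $\langle Q_nv,v\rangle$ for the \emph{lag-window weights} $c_n(s,t)=K((s-t)/b)/\sqrt{nb}$, which satisfy $\|c_n\|^2\le3$.

\begin{lem}\label{le.roots}
\begin{enumerate}
\item[(a)] Let $0<\gamma<1/2-1/q$, and suppose that $\|S_h\|_q\le K_1h^{1/2}+K_2h^{1/q}$ for all $h$. Then
\[
\|\Xi_{n,x}\|_q\le C\big(K_1x^{1/2-\gamma-1/q}+K_2n^{\gamma-1/2+1/q}\big).
\]
\item[(b)] Suppose that $Z_n\Rightarrow W$ and $\lim_{x\to0}\limsup_nP(\Xi_{n,x}>\epsilon)=0$ for all $\epsilon>0$. Then $T_{n,\gamma}\Rightarrow T_\gamma$. In particular, (\ref{eq.Tlim}) holds.
\item[(c)] We have
\begin{align*}
\|Q_n^{\rm off}(D,D')\|_2&\le\sqrt2\,\|c_n\|\,\|D\|_{[2]}\|D'\|_{[2]},\\
\|Q_n^{\rm diag}(D,D')\|_2&\le\|c_n\|\,\|D\|_{[4]}\|D'\|_{[4]}.
\end{align*}
For the lag-window weights, also $\|Q_n^{\rm diag}(D,D)\|_2\le b^{-1/2}\|D\|_{[2]}\|D\|_{[\infty]}$.
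\end{enumerate}
\end{lem}

\noindent{\bf Proof:} (a) An interval $(k,l]$ is a disjoint union of dyadic intervals of lengths $2^i\le l-k$, with at most two of each length. There are at most $n/2^i$ dyadic intervals of length $2^i$ in $(0,n]$. Hence
\[
\|\Xi_{n,x}\|_q\le2n^{\gamma-1/2}\sum_{1\le2^i\le xn}2^{-i\gamma}(n/2^i)^{1/q}\big(K_12^{i/2}+K_22^{i/q}\big).
\]
Summing the two geometric series gives the claim.

(b) The maximum in (\ref{eq.T}) over $l-k>xn$ converges by the continuous mapping theorem. The remaining terms are at most $\Xi_{n,x}+x^{1-\gamma}\|Z_n(1)\|$. Now let $x\to0$ and use \cite[Theorem 3.2]{Bi}. For (\ref{eq.Tlim}), use (F1), (F2) and part (a) with $K_2=0$.

(c) Fix $j$ and $j'$. In $Q_n^{\rm off}$, terms with different sets $\{i,i'\}$ are orthogonal. So the inner sum has norm at most $\sqrt2\|c_n\|\|D_j\|_2\|D'_{j'}\|_2$. In $Q_n^{\rm diag}$ the terms are independent. So the inner sum has norm at most
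\[
\Big(\sum_ic_n(i+j,i+j')^2\Big)^{1/2}\big(\E\|D_j\|^2\|D'_{j'}\|^2\big)^{1/2}.
\]
The first factor is at most $\|c_n\|$, and at most $b^{-1/2}$ for the lag-window weights. Now sum over $j$ and $j'$.\hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{pr.reg}:} Couple $D^n$ and $D$ so that $\|D^n-D\|_{[q]}\to0$. Then $Y^n-Y$ is generated by $D^n-D$.

For (a), Doob's inequality, applied at each lag, bounds the $L^2$ norm of $\sup_t\|Z_n(t)\|$ for this process by $2\|D^n-D\|_{[2]}$. For (b), $T_{n,\gamma}$ is a seminorm bounded by $2\Xi_{n,1}$, so (F1) and Lemma \ref{le.roots}(a) apply. Part (c) follows from Lemma \ref{le.roots}(c) and bilinearity.

For (d), put $F_t=g(Y^n_{t-h},\dots,Y^n_t)-g(Y_{t-h},\dots,Y_t)$. H\"older's inequality gives $\|F_0\|_2\to0$, so each term of $\Theta_2(F)$ tends to zero. It also bounds the $j$th term by $C\sum_{|i-j|\le h}(\|D_i^n\|_{2d}+\|D_i\|_{2d})$, and these bounds have uniformly small tails. Hence $\Theta_2(F)\to0$, and (F1) applies to $F_t-\E F_t$.\hfill$\square$

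\medskip
\noindent{\bf Proof of Theorem \ref{th.sharp}(a), (b):} By Theorem \ref{th.two} and (F2), $Z_n^*\Rightarrow W$ in probability. Apply Rosenthal's inequality at each lag. For any $q'\ge2$, the bootstrap sums then satisfy the hypothesis of Lemma \ref{le.roots}(a) with exponent $q'$ and
\[
K_1=C\|D^*\|^*_{[2]}=O_P(1),\qquad K_2=C\|D^*\|^*_{[\infty]}=O_P(\sqrt{p/\delta_m}).
\]
Choose $q'\ge q$ with $1/q'<\epsilon/2$. Then Lemma \ref{le.roots}(b) gives part (a).

For (b), Lemmas \ref{le.fit} and \ref{le.roots}(c) show that the diagonal part of $L_{n,b}^*$ has conditional $L^2$ norm $O_P(\sqrt{p/(b\delta_m)})=o_P(1)$. Choose impulses $D^J$ with $\|D^J\|_{[\infty]}<\infty$ and $d_2(D^J,\tilde D)\to0$, by deleting large lags, truncating and recentering. For fixed $J$ the diagonal part is negligible, so (\ref{eq.LW}) holds for $\langle Q_n^{\rm off}(D^J,D^J)v,v\rangle$. As $J\to\infty$, its limiting variance tends to the one for $X$.

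Under a suitable coupling, the off-diagonal parts for $D^*$ and $D^J$ differ in $L^2$ by at most $Cd_2(D^J,\tilde D)+o_P(1)$. This follows from Lemma \ref{le.roots}(c) and Theorem \ref{th.two}. Theorem 3.2 of \cite{Bi} completes the proof.\hfill$\square$

\subsection{Proofs of Theorem \ref{th.fail}, Theorem \ref{th.sharp}(c) and Corollary \ref{cor.power}}

Fix a nondecreasing sequence $M_k\ge1$, $k\ge8$, and an orthonormal basis $(v_\nu)$ of $\HH$. Take the following mutually independent variables.
\begin{itemize}
\item $u_{\nu,t}$, for $\nu\ge1$ and $t\in\mathbb Z$, has the density $\cos^2(\pi x/2)1\{|x|\le1\}$, rescaled to unit variance.
\item $\zeta_{k,t}$, for $k\ge8$ and $t\in\mathbb Z$, equals $\pm M_k$ with probability $1/(2M_k^2)$ each, and is zero otherwise.
\end{itemize}
For $k\ge8$ put
\[
i_k=2k+1,\quad j_k=2^k,\quad l_k=3\cdot2^k,\quad a_k=4^{-k},\quad\eta_k=1/M_k,\quad\theta_k=\eta_k/\sqrt2 .
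\]
All these indices are distinct. The variables
\[
z_{k,t}=(u_{l_k,t}+\zeta_{k,t})/\sqrt2,\qquad z'_{k,t}=(u_{l_k,t}-\zeta_{k,t})/\sqrt2
\]
are uncorrelated and have unit variance. With $a_0=(1-\sum_{k\ge8}a_k^2)^{1/2}$, define
\begin{align*}
y_{1,t}&=a_0u_{1,t}+\sum_{k\ge8}a_ku_{l_k,t-1},\\
y_{j_k,t}&=\sqrt{1-\eta_k^2}\;u_{i_k,t-1}+\eta_kz_{k,t},\\
y_{l_k,t}&=(u_{l_k,t}-\theta_ky_{j_k,t})\big/\sqrt{1-\theta_k^2}.
\end{align*}
For all other indices $\nu$, which we call \emph{plain}, let $y_{\nu,t}=u_{\nu,t}$. The $i_k$ are plain. Finally, set
\[
X_t=\sum_{\nu\ge1}\nu^{-1}y_{\nu,t}v_\nu .
\]

Given $m\ge256$, call $k$ \emph{open} if $j_k\le m<l_k$. The index $k(m)=\lfloor\log_2m\rfloor$ is always open. Write $M=M_{k(m)}$ and $a=a_{k(m)}$, so that $m^{-2}\le a\le4m^{-2}$. We use the condition
\begin{equation}\label{eq.C}
m\to\infty,\qquad p\ge2,\qquad p^3m^{13/2}M=o(\sqrt n).
\end{equation}
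The theorem follows from two lemmas.

\begin{lem}\label{le.ex}
We have $X\in\mathcal P$ and $\delta_m^{-1}\le Cm^2M^2$. For $p\ge2$,
\begin{equation}\label{eq.Dex}
\Delta_n(\alpha)\le Cp^{\alpha+3}m^{9/2}M/\sqrt n .
\end{equation}
Condition (P2) holds if $m\to\infty$, $m^3=O(p)$, $p^7m^{15/2}=o(\sqrt n)$ and $p^4m^{19/2}M^2=O(\sqrt n)$. The first three of these conditions are also necessary for (P2).
\end{lem}

\begin{lem}\label{le.break}
Assume (\ref{eq.C}). Along any sequence of sample sizes, the following hold in probability.
\begin{enumerate}
\item[(a)] If $b=o(a^4M^2)$, then $\sup_xP^*(|L_{n,b}^*-x|\le\ell)\to0$ for every $\ell$.
\item[(b)] If $aMn^{\gamma-1/2}\to\infty$, then $P^*(T_{n,\gamma}^*\le x)\to0$ for every $x$.
\end{enumerate}
\end{lem}

\noindent{\bf Proof of Lemma \ref{le.ex}:} \emph{The process.} Since $|\eta_k\zeta_{k,t}|\le1$ and $\theta_k^2\le1/2$, the $y_{\nu,t}$ are uniformly bounded. We have $\E y_{j_k,t}u_{l_k,t}=\theta_k$, so for fixed $t$ they are orthonormal. Hence $\lambda_\nu=\nu^{-2}$ with eigenfunctions $v_\nu$, and $\Lambda_m\asymp m^{7/2}$.

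The definitions can be inverted:
\begin{equation}\label{eq.inv}
\begin{split}
z_{k,t}&=M_k\Big(y_{j_k,t}-\sqrt{1-\eta_k^2}\;y_{i_k,t-1}\Big),\\
u_{l_k,t}&=\sqrt{1-\theta_k^2}\;y_{l_k,t}+\theta_ky_{j_k,t}.
\end{split}
\end{equation}
By the second identity, the conditional mean of $X_t$ given all variables up to time $t-1$ has the form $\mathcal AX_{t-1}$. The nonzero entries of $\mathcal A$ lie at the positions $(j_k,i_k)$, $(l_k,i_k)$, $(1,j_k)$ and $(1,l_k)$. Their moduli are at most $i_k/j_k$, $i_k/l_k$, $a_kj_k$ and $a_kl_k$. Summing over $k\ge8$ gives $\|\mathcal A\|_N<1/2$.

The conditional mean of $X_t$ given the variables up to time $t-2$ is zero. So $\mathcal A^2X_{t-2}=0$, and $\mathcal A^2=0$ because $\mathcal C_0$ is injective. The innovations $\varepsilon_t=X_t-\mathcal AX_{t-1}$ are bounded and i.i.d. Up to nonzero factors, their coordinates are $u_{1,t}$, the plain $u_{\nu,t}$, and the pairs $z_{k,t}$ and $u_{l_k,t}-\theta_k\eta_kz_{k,t}$. Each coordinate has a continuous law. The covariance operator of $\varepsilon_t$ is block diagonal with nonsingular blocks, hence injective.

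Since $X_t=\varepsilon_t+\mathcal A\varepsilon_{t-1}$ and $\Id+e^{i\omega}\mathcal A$ is invertible, $\mathcal F_\omega$ is injective. As in the proof of Lemma \ref{le.comp}, $Ve_0(m)=D_0^m(0)\to\tilde D_0=\varepsilon_0$ in $L^2$. This gives the last condition in (P1). The others hold because $X_t$ is a bounded function of $\varepsilon_t$ and $\varepsilon_{t-1}$. Thus $X\in\mathcal P$.

\emph{The first $m$ scores.} Using $u_{l_k,t}=(z_{k,t}+z'_{k,t})/\sqrt2$, write $y_{1,t}=e_{1,t}+\pi_{t-1}$, where
\begin{align*}
e_{1,t}&=a_0u_{1,t}+\sum_{k\text{ open}}\frac{a_k}{\sqrt2}z'_{k,t-1}+\sum_{j_k>m}a_ku_{l_k,t-1},\\
\pi_t&=\sum_{k\text{ open}}\frac{a_k}{\sqrt2}z_{k,t}+\sum_{l_k\le m}a_ku_{l_k,t}.
\end{align*}
Let the vector $w'_t$ consist of $e_{1,t}/\|e_{1,t}\|_2$, the plain $u_{\nu,t}$ with $\nu\le m$, the $z_{k,t}$ with $j_k\le m$, and the $z'_{k,t}$ with $l_k\le m$. This is an $m$-dimensional white noise with identity covariance.

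By construction, $\xi_t$ is a linear function of $w'_t$ and $w'_{t-1}$. By (\ref{eq.inv}), $w'_t$ is a linear function of $\xi_t$, $\xi_{t-1}$ and $\xi_{t-2}$. So $w'_t$ is an orthogonal transform of $w_t$. It follows that $A_j(m)=0$ for $j>2$, and that
\begin{equation}\label{eq.Dm}
\big(\langle D_j^m(s),v_1\rangle\big)_{j\ge0}=(e_{1,s},\pi_s,0,0,\dots).
\end{equation}
The matrices expressing $w'_t$ through the $y_{\nu,\cdot}$ have absolute row and column sums at most $CM$. So the filter from $\xi$ to $w'$ has norm at most $CmM$ on the unit circle. This gives $\delta_m^{-1}\le Cm^2M^2$.

\emph{The tuning conditions.} Any $\sum_{i=0}^pc_i^\top\xi_{t-i}$ is a sum of $p+2$ independent terms, one for each time point. Each term is a linear combination of independent standardized variables with fourth moments at most $CM^2$. Its $L^4$ norm is therefore at most $C\sqrt M$ times its $L^2$ norm. Hence $\kappa_n^2\le CpM$. For $p\ge2$ we obtain $\epsilon_n\le Cp^2m^{9/2}M/\sqrt n$. Since $\rho_j=0$ for $j\ge2$, (\ref{eq.Dex}) follows.

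Condition (P2)(ii) reads $p^7m^{15/2}=o(\sqrt n)$, and (iii) is trivial for $p\ge2$. The derivation of (\ref{eq.N}) applies equally to the true scores. If $\epsilon_n\to0$, it gives
\[
\|\tilde A_{p,m}-A_{p,m}\|_F=O_P(\delta_m^{-1/2}\epsilon_n)=O_P(p^2m^{11/2}M^2/\sqrt n).
\]
This proves (iv) under the stated conditions.\hfill$\square$

\medskip
\noindent{\bf Proof of Lemma \ref{le.break}:} Put $k=k(m)$ and $H=aM/2$. In both parts, $H\to\infty$ and $M\to\infty$. By (\ref{eq.C}) and (\ref{eq.Dex}), $\Delta_n(0)=o(a)$ and $M=o(\sqrt n)$.

\emph{The bootstrap impulse has isolated spikes.} Let $d_j=\langle D_j^*,v_1\rangle$ and $\varsigma=-a\zeta_{k,I-1}/2\in\{0,\pm H\}$. Put
\[
\varrho=|d_0-\varsigma|+\sum_{j\ge1}|d_j|,\qquad\varrho_s=|e_{1,s}+a\zeta_{k,s-1}/2|+|\pi_s| .
\]
By (\ref{eq.Dm}),
\[
\varrho\le\varrho_I+\|U^*\|+\sum_j\|D_j^\circ-D_j^m(I)\| .
\]
The variable $\varrho_s$ is independent of $\zeta_{k,s-1}$ and has $\|\varrho_s\|_2\le2$. Given the data, $U^*$ is independent of $I$. By Lemma \ref{le.fit}, the last sum is $o_P(a)$ in $\|\cdot\|_2^*$. Also, $(n-p)P^*(\varsigma\ne0)$ is binomial with mean $(n-p)/M^2\to\infty$. Therefore $M^2P^*(\varsigma\ne0)\to1$ in probability, $\E^*\varrho^2=O_P(1)$, and
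\[
\E^*\big[\varrho^21\{\varsigma\ne0\}\big]=O_P(M^{-2})+o_P(a^2)=o_P(H^2/M^2).
\]
Define the events $\mathcal E_1=\{\varsigma\ne0,\ \varrho\le H/10\}$ and $\mathcal E_0=\{\varsigma=0,\ \varrho\le H/10\}$. Markov's inequality gives
\begin{equation}\label{eq.E}
M^2P^*(\mathcal E_1)\to1,\qquad P^*(\mathcal E_0)\to1\qquad\text{in probability.}
\end{equation}

(a) Up to a constant, the diagonal part of $L_{n,b}^*$ is $\sum_{i\le n}g_i$, with the independent terms
\[
g_i=\sum_{j,j'\ge0}c_n(i+j,i+j')\,d_j^{(i)}d_{j'}^{(i)}
\]
and the lag-window weights $c_n$. Let $1\le i\le n$, and let $\varsigma$ and $\varrho$ refer to the $i$th impulse. Since $|K|\le K(0)=1$,
\[
|\sqrt{nb}\,g_i-\varsigma^2|\le2|\varsigma|\varrho+\varrho^2 .
\]
Hence $\sqrt{nb}\,g_i\ge0.79H^2$ on $\mathcal E_1$, and $\sqrt{nb}\,g_i\le0.01H^2$ on $\mathcal E_0$.

Let $\lambda=\min\{\ell,H^2/(2\sqrt{nb})\}$. An interval of length $\lambda$ cannot meet both ranges of values of $g_i$. By (\ref{eq.E}), with probability tending to one, $1-\mathcal Q^*(g_i,\lambda)\ge1/(2M^2)$ for all $1\le i\le n$. Adding the independent terms with $i\le0$ does not increase the concentration function. So (F4) gives
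\[
\mathcal Q^*\Big(\sum_{i\le n}g_i,\ell\Big)\le\frac{C\ell M}{\lambda\sqrt n}\le C\max\Big\{\frac M{\sqrt n},\ \frac{\ell\sqrt b}{a^2M}\Big\}\to0
\]
for every $\ell$. The off-diagonal part has conditional $L^2$ norm $O_P(1)$ by Lemma \ref{le.roots}(c). For every $\ell'$, therefore,
\[
\sup_xP^*(|L_{n,b}^*-x|\le\ell)\le\mathcal Q^*\Big(\sum_{i\le n}g_i,\,2\ell+2\ell'\Big)+O_P(1)/\ell'^2 .
\]
Let $n\to\infty$ and then $\ell'\to\infty$.

(b) Write $y_t^*=\langle X_t^*,v_1\rangle=d_0^{(t)}+r_t$. Here $r_t=\sum_{j\ge1}d_j^{(t-j)}$ is independent of the $t$th draw, and $\|r_t\|_2^*=O_P(1)$. Let $n'=\min(n,\lceil M^2H\rceil)$. Since $n'/M^2\to\infty$, (\ref{eq.E}) shows that $\mathcal E_1$ occurs at some $t\le n'$ with conditional probability tending to one.

The conditional probability that $\mathcal E_1$ occurs at some $t\le n'$ with $|r_t|>H/4$ is at most $n'\,O_P(M^{-2}H^{-2})=o_P(1)$. The sample mean $\bar y^*$ has conditional $L^2$ norm $O_P(1)$. Taking $l-k=1$ in (\ref{eq.T}), we find with conditional probability tending to one that
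\[
T_{n,\gamma}^*\ge n^{\gamma-1/2}\max_{t\le n}|y_t^*-\bar y^*|\ge n^{\gamma-1/2}H/2\to\infty .
\]
This proves the lemma.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th.fail}:} (a) Take $M_k=2^{5k}$, so that $M\asymp m^5$. By Lemma \ref{le.ex}, (P2) holds for $m=\lfloor\log n\rfloor$ and $p=m^3$. Every tuning satisfying (P2) has
\[
p^3m^{13/2}M\le Cp^7m^{15/2}=o(\sqrt n).
\]
So (\ref{eq.C}) holds and the tuning is $0$-admissible. Since $a^4M^2\asymp m^2\to\infty$, Lemma \ref{le.break}(a) applies with $b=1$.

(b) Take $M_k=2^{k^2}$. Choose $\mu$ with $\max(\beta/2,1/2-\gamma)<\mu<1/2$. Put $m=2^{\lfloor\sqrt{\mu\log_2n}\rfloor}$ and $p=m^3$. Then $m$, $p$ and $1/a$ are $n^{o(1)}$, while $M=n^{\mu+o(1)}$. By (\ref{eq.Dex}), the tuning is $\alpha$-admissible for every $\alpha$. Condition (\ref{eq.C}) and the hypotheses of both parts of Lemma \ref{le.break} hold. If $\beta<1/2$ and $\gamma>1/4$, we can take $\mu<1/4$, and then Lemma \ref{le.ex} gives (P2).

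(c) Choose $n_8<n_9<\cdots$ such that $M_k=(n_kb_{n_k})^{1/4}$ is increasing and $2^{16k}(b_{n_k}/n_k)^{1/4}\to0$. For $n_k\le n<n_{k+1}$, put $m=2^k$ and $p=m^3$. Then (\ref{eq.C}) holds. At $n=n_k$ we have $b/(a^4M^2)=2^{8k}(b/n)^{1/2}\to0$, so Lemma \ref{le.break}(a) applies along this subsequence.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{th.sharp}(c):} For the process and tuning in part (b) of the preceding proof, Lemma \ref{le.ex} gives $p/\delta_m\le n^{2\mu+o(1)}$. Apply Lemma \ref{le.break} with $\mu$ slightly above $1/2-\gamma$, or slightly above $\beta/2$.\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{cor.power}:} For $c=0$, $T_{n,\gamma}$ is tight and the FSB critical value tends to infinity in probability. So the rejection probability tends to zero. The variables $u_{1,t}$ enter only the first score, and the alternative amounts to shifting $O(n)$ of them by $c/(a_0\sqrt n)$. The square root of their density is absolutely continuous with a square integrable derivative. The alternatives are therefore contiguous to the null hypothesis \cite[Chapters 6 and 7]{vdV}, which proves the claim.\hfill$\square$

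\begin{rem}\label{rem.comp}
Take $M_k=2^{k^2}$, and replace each $y_{l_k,t}$ by a new independent copy of $u_{1,0}$. The process is still bounded and one-dependent, but its scores now reveal $z_{k,t}$ and never $z'_{k,t}$. The argument leading to (\ref{eq.Dm}) gives
\[
\langle\tilde D_0,v_1\rangle=a_0u_{1,0}+\sum_{k\ge8}a_k(u_{l_k,-1}-\zeta_{k,-1})/2 .
\]
For $q>2$, the $q$th absolute moment of this variable is at least $\sup_k(a_k/2)^qM_k^{q-2}=\infty$. So even the exact companion of a bounded functional process can lack all moments of order above two.
\end{rem}

\end{document}
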